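# Concentration beyond bounded coupling costs. Applications to τ-dependent sequences and partially hyperbolic systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider a stationary sequence with values in a bounded Polish space. Let $c(n)$ be the essential supremum of the Kantorovich distance between the law of $n$ consecutive terms and their conditional law given the past. Rio's inequality gives Gaussian tails at the scale $\sqrt n$ for 1-Lipschitz functions when $c(n)$ is bounded. We show that $\sum n^{-3/2}c(n)<\infty$ is enough, and that no concave bound on $c(n)$ making this series diverge is enough. For the coefficients of Dedecker and Prieur, this yields Gaussian tails if $\varphi_\infty(k)=O(k^{-p})$ with $p>1$, and fluctuations of order $\sqrt n$ in $\mathbb L^q$, $q\ge2$, if $\tau_\infty(k)=O(k^{-p})$ with $p>q/2$. Neither exponent can be lowered. A version with unequal Lipschitz constants applies to a class of Markov chains which do not contract. We deduce Gaussian concentration for every volume-preserving partially hyperbolic $C^2$ diffeomorphism of a compact manifold whose centre-stable derivative grows at most polynomially and whose Lipschitz correlations decay faster than any power. This covers all ergodic automorphisms of tori and compact nilmanifolds, and the time-one maps of geodesic flows of closed negatively curved manifolds.

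*Mathematics Subject Classification:* 60E15, 60G10, 60J05, 37D30, 37A50

*Key words:* Concentration inequalities – Dependence coefficients – Coupling – Markov chains – Toral automorphisms – Anosov flows

## 1. Introduction and definitions

Let $(\mathcal X,d)$ be a Polish space of finite diameter $\Delta$. Given nonnegative numbers $L=(L_i)$ indexed by a finite set $I$, put $|L|=(\sum L_i^2)^{1/2}$, and let $\Lambda_L$ be the set of functions on $\mathcal X^I$ such that
$$|f(x)-f(y)|\le\sum_{i\in I}L_i\,d(x_i,y_i).$$
We call $f$ 1-Lipschitz if one can take all $L_i=1$.

Let $(X_i)_{i\in\mathbb Z}$ be a stationary sequence in $\mathcal X$, and $\mathcal M_i=\sigma(X_k,k\le i)$. The sequence has *Gaussian concentration* if there is a constant $\sigma$ such that, for all $n$, all $L$, all $f\in\Lambda_L$ and all real $\lambda$, the variable $Z=f(X_1,\dots,X_n)-\mathbb Ef(X_1,\dots,X_n)$ satisfies
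$$\mathbb E e^{\lambda Z}\le \exp(\lambda^2\sigma^2|L|^2/2).\tag{1.1}$$
This controls nonlinear statistics, such as the Kantorovich distance between the empirical and the marginal law, as well as partial sums.

For $X_I=(X_i)_{i\in I}$ and a σ-algebra $\mathcal M$, consider the random Kantorovich distance
$$K_L(\mathcal M,X_I)=\sup_{f\in\Lambda_L}\Big|\int f\,d\mathbb P_{X_I|\mathcal M}-\int f\,d\mathbb P_{X_I}\Big|.$$
It is the least conditional cost of coupling $X_I$ with a copy independent of $\mathcal M$. We drop the subscript when all $L_i=1$. The coefficients of Dedecker and Prieur (2005, Section 7) are
$$\tau_\infty(k)=\sup_I\frac{\|K(\mathcal M_0,X_I)\|_1}{\operatorname{card}I},\qquad \varphi_\infty(k)=\sup_I\frac{\|K(\mathcal M_0,X_I)\|_\infty}{\operatorname{card}I},$$
where $I$ ranges over the finite nonempty subsets of $[k,\infty)$. We also use the total cost
$$c_q(m)=\|K(\mathcal M_0,(X_1,\dots,X_m))\|_q .$$

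The inequality of Rio (2000), which is Theorem 2 in Dedecker and Prieur (2005), gives for 1-Lipschitz functions
$$\mathbb P(Z\ge x)\le\exp\Big(\frac{-x^2}{2n(\Delta+c_\infty(n))^2}\Big).$$
This has the right order only if $c_\infty$ is bounded. Related results are due to Marton (1998), Djellout *et al.* (2004) and Chazottes *et al.* (2007). They too require that a change made at one time have a bounded total effect on the future. For dynamical systems, (1.1) was proved by Collet *et al.* (2002) for expanding maps of the interval, and by Chazottes and Gouëzel (2012) for Young towers with exponential tails. Optimal moment bounds for polynomial towers are in Gouëzel and Melbourne (2014).

A decay rate of $\varphi_\infty$ does not provide a bounded cost: even a geometric rate gives only $c_\infty(m)=O(\log m)$. Dedecker and Prieur state their law of the iterated logarithm and their Berry–Esseen bound in terms of decay rates, but they verify concentration example by example. The difficulty appears as soon as the model has a neutral direction. Two trajectories can then be brought close, but their distance need not tend to zero afterwards. For instance, an irreducible nonhyperbolic toral automorphism has no nonzero homoclinic point (see Lind and Schmidt (1999)). Limit theorems for the Birkhoff sums of such systems are known (Le Borgne (1999), Dolgopyat (2004)). Concentration for partially hyperbolic systems is among the open questions in the survey of Chazottes (2015).

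We show that the cost may grow almost as fast as $\sqrt m$. The general inequality is Theorem 1 of Section 2. In Section 3 we deduce that 1-Lipschitz functions have Gaussian tails at the scale $\sqrt n$ as soon as
$$\sum_{m\ge1}m^{-3/2}c_\infty(m)<\infty,\tag{1.2}$$
and in particular if $\sum\sqrt{\varphi_\infty(k)/k}<\infty$. For the same functions, $\|Z\|_q=O(\sqrt n)$ if $q\ge2$ and $\tau_\infty(k)=O(k^{-p})$ with $p>q/2$. The full inequality (1.1) follows from a coordinatewise version of (1.2), which we verify for two classes of examples in Section 4.

Section 5 shows that (1.2) and the exponents $1$ and $q/2$ are optimal. In Section 6 we prove (1.1) for volume-preserving partially hyperbolic diffeomorphisms, assuming polynomial centre-stable growth and superpolynomial mixing. To our knowledge, this is new both for nonhyperbolic toral automorphisms and for geodesic flows.

Condition (1.2) has the form of the condition of Maxwell and Woodroofe (2000) for partial sums. Under a condition of that type, Peligrad and Utev (2005) and Peligrad *et al.* (2007) proved moment and exponential inequalities for sums by dyadic induction. We borrow the dyadic scheme from them. The new point is that it can be run for a function which is not additive.

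Throughout, $(s,t]$ denotes an interval of integers, and $C$ a constant which may change from line to line. We use without comment that a Lipschitz function on a subset extends to the whole space with the same constants.

## 2. A dyadic martingale decomposition

Stationarity is not needed in this section.

**Theorem 1.** *Let $X_1,\dots,X_n$ be $\mathcal X$-valued variables adapted to a filtration $(\mathcal M_i)$. Let $f\in\Lambda_L$ and $Z=f(X_1,\dots,X_n)-\mathbb Ef(X_1,\dots,X_n)$. Put*
$$K_{s,m}=K_L(\mathcal M_s,X_{(s,(s+m)\wedge n]}),\qquad V_q=\sum_{j\ge0}\Big(2^{-j}\sum_{s=1}^{n-1}\|K_{s,2^j}\|_q^2\Big)^{1/2}.$$
*Then, for real $\lambda$ and $2\le q<\infty$,*
$$\mathbb Ee^{\lambda Z}\le\exp\big(\lambda^2(\Delta|L|+2V_\infty)^2/8\big),\qquad \|Z\|_q\le\sqrt{q-1}\,(\Delta|L|+2V_q).$$

*Remark 1.* For independent variables and their natural filtration, $V_\infty=0$ and we recover McDiarmid's inequality with its constant. The usual martingale proof integrates the future against its conditional law. We shall integrate it against a product of unconditional laws of dyadic blocks. This leaves the Lipschitz constants of the remaining variables unchanged.

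*Proof of Theorem 1.* For $i\notin[1,n]$, let $X_i$ be constant and $L_i=0$. Take $\mathcal M_i$ trivial for $i\le0$ and equal to $\mathcal M_n$ for $i>n$. Then $K_{s,m}=0$ unless $1\le s<n$. Write $\mathbb E_s$ for the conditional expectation given $\mathcal M_s$.

Fix $N=2^J\ge n$ and $a\in\{0,\dots,N-1\}$. The block $B_0=(-a,2N-a]$ contains $[1,n]$. Halve it repeatedly down to singletons. To each block $B$ we attach a function $F_B$ of the coordinates up to the right end of $B$. Start with $F_{B_0}=f$. If $B$ has left half $B'$ and right half $B''$, set
$$F_{B''}=F_B,\qquad F_{B'}=\int F_B(\,\cdot\,,x_{B''})\,\mathbb P_{X_{B''}}(dx_{B''}).$$
Every $F_B$ is $L_i$-Lipschitz in its $i$-th variable. Let $Z_B=F_B(X)$, and for $B=(s,t]$ let $U_B=Z_B-\mathbb E_sZ_B$. Thus $U_{B_0}=Z$.

For $B=(s,s+2m]$, put $D_B=\mathbb E_{s+m}Z_B-Z_{B'}$. Once the coordinates up to $s+m$ are frozen, $D_B$ is the difference between the integrals of one function against the conditional and the unconditional law of $X_{B''}$. Hence
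$$|D_B|\le K_{s+m,m}.\tag{2.1}$$
Since $Z_{B''}=Z_B$, we have
$$U_B-U_{B''}=\mathbb E_{s+m}Z_B-\mathbb E_sZ_B=U_{B'}+(D_B-\mathbb E_sD_B).$$
Iterating this identity, we obtain
$$Z=\sum_iU_{\{i\}}+\sum_{j=0}^JM_j,\qquad M_j=\sum_{B=(s,s+2^{j+1}]}(D_B-\mathbb E_sD_B).\tag{2.2}$$
Each of the $J+2$ sums in (2.2) is a sum of martingale differences.

Given $\mathcal M_{i-1}$, the variable $U_{\{i\}}$ lies in an interval of length $\Delta L_i$. Let $v_{j,q}(a)^2$ be the sum of $\|K_{s,2^j}\|_q^2$ over the midpoints $s$ of the blocks of length $2^{j+1}$. By (2.1) and Hoeffding's lemma,
$$\mathbb E\exp\Big(\lambda\sum_iU_{\{i\}}\Big)\le e^{\lambda^2\Delta^2|L|^2/8},\qquad \mathbb Ee^{\lambda M_j}\le e^{\lambda^2v_{j,\infty}(a)^2/2}.$$
If variables $\xi_j$ satisfy $\mathbb Ee^{\lambda\xi_j}\le e^{\lambda^2\sigma_j^2/2}$ for all $\lambda$, Hölder's inequality gives the same bound for $\sum\xi_j$ with the parameter $\sum\sigma_j$. This proves the first inequality with $\sum_jv_{j,\infty}(a)$ in place of $V_\infty$.

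Martingale differences satisfy $\|\sum d_i\|_q^2\le(q-1)\sum\|d_i\|_q^2$ (see Rio (2009)). Together with (2.1) and (2.2), this proves the second inequality with $\sum_jv_{j,q}(a)$ in place of $V_q$.

It remains to choose $a$. The midpoints of the blocks of length $2^{j+1}$ are congruent to $-a$ modulo $2^j$. Therefore the mean of $v_{j,q}(a)^2$ over $a$ is at most $2^{-j}\sum_s\|K_{s,2^j}\|_q^2$. By Jensen's inequality the mean of $\sum_jv_{j,q}(a)$ is at most $V_q$, and some $a$ achieves this bound. □

## 3. Inequalities for τ- and φ-dependent sequences

We return to a stationary sequence.

**Corollary 1.** *Let $C_q=\Delta+2\sum_{j\ge0}2^{-j/2}c_q(2^j)$. For every 1-Lipschitz function on $\mathcal X^n$, every $x>0$ and every $2\le q<\infty$,*
$$\mathbb P(Z\ge x)\le\exp\Big(\frac{-2x^2}{nC_\infty^2}\Big),\qquad\|Z\|_q\le C_q\sqrt{(q-1)n}.$$
*Moreover:*

1. *$C_\infty$ is finite if and only if (1.2) holds.*
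2. *$C_\infty$ is finite if $\sum_k\sqrt{\varphi_\infty(k)/k}<\infty$.*
3. *$C_q$ is finite if $\tau_\infty(k)=O(k^{-p})$ for some $p>q/2$.*

**Corollary 2.** *Assume that there are numbers $\delta_{m,k}\ge0$ such that, for all $m$ and $L$,*
$$K_L(\mathcal M_0,(X_1,\dots,X_m))\le\sum_{k=1}^m\delta_{m,k}L_k\quad\text{a.s.},\qquad\text{and}\qquad \sum_{j\ge0}2^{-j/2}\sum_{k=1}^{2^j}\delta_{2^j,k}<\infty .$$
*Then the sequence has Gaussian concentration.*

*Remark 2.* Condition (1.2) is close to necessary for each individual sequence, in the following sense. Run the proof of Theorem 1 with $a=0$, keeping the true $\mathcal M_0$. Since (1.2) implies $c_\infty(n)=O(\sqrt n)$, we get for 1-Lipschitz functions
$$\mathbb P(|Z|\ge x\mid\mathcal M_0)\le C\exp(-x^2/(Cn))\quad\text{a.s.}$$
Conversely, integrating such a bound in $x$ shows that it forces $c_\infty(n)=O(\sqrt n)$.

We need an elementary lemma.

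**Lemma 1.** *If $u\ge0$ is nonincreasing and $\sum\sqrt{u(k)/k}<\infty$, then $\sum_j2^{-j/2}\min_{g\ge1}(g+2^ju(g))<\infty$.*

*Proof.* Take $g=2^i$, with $i\ge0$ the least integer such that $2^ju(2^i)\le2^i$. This bounds the minimum by $2+4\sum_{i\ge0}\min(2^i,2^ju(2^i))$. Now
$$\sum_j2^{-j/2}\min(2^i,2^ju(2^i))\le C\sqrt{2^iu(2^i)},$$
and the right side is summable in $i$ by assumption. □

*Proof of Corollary 1.* We have $\|K_{s,m}\|_q\le c_q(m)$, so the two inequalities follow from Theorem 1. Item 1 holds because $c_\infty$ is nondecreasing.

If $f\in\Lambda_L$ and $f_0$ is its infimum over the first $g$ variables, then $0\le f-f_0\le\Delta(L_1+\dots+L_g)$. Consequently
$$K_L(\mathcal M_0,X_{(0,m]})\le\Delta\sum_{k\le g\wedge m}L_k+K_L(\mathcal M_0,X_{(g,m]}),\tag{3.1}$$
where the last term is zero if $g\ge m$. In particular $c_\infty(m)\le\Delta g+m\varphi_\infty(g)$, and Lemma 1 gives item 2.

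For item 3, write $K=K(\mathcal M_0,X_{(0,m]})$. By (3.1) and Markov's inequality,
$$\mathbb P(K>2\Delta g)\le\frac{m\tau_\infty(g)}{\Delta g}\qquad(g\ge1).$$
Choose $t$ with $1+q/2<t<1+p$. Then
$$\mathbb EK^t\le C\Big(1+m\sum_gg^{t-2}\tau_\infty(g)\Big)\le Cm.$$
If $q\le t$, this gives $c_q(m)\le Cm^{1/t}$, and $t>2$. If $q>t$, the bound $K\le\Delta m$ gives $c_q(m)^q\le Cm^{q-t+1}$, and $q-t+1<q/2$. In both cases $c_q(m)=O(m^b)$ for some $b<1/2$. □

*Proof of Corollary 2.* By stationarity and Young's convolution inequality,
$$\sum_s\|K_{s,m}\|_\infty^2\le\sum_s\Big(\sum_k\delta_{m,k}L_{s+k}\Big)^2\le\Big(\sum_k\delta_{m,k}\Big)^2|L|^2 .$$
Hence $V_\infty\le C|L|$, and Theorem 1 applies. □

## 4. Examples

### 4.1. Example 1: sequences with a given coupling

Let $(X_k^*)_{k\ge1}$ be distributed as $(X_k)_{k\ge1}$ and independent of $\mathcal M_0$. Such copies arise naturally for causal functions of stationary sequences and for iterated random functions. Put $\delta_k=\|\mathbb E(d(X_k,X_k^*)|\mathcal M_0)\|_\infty$. Corollary 2 applies with $\delta_{m,k}=\delta_k$, and gives Gaussian concentration when
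$$\sum_{k\ge1}\delta_k/\sqrt k<\infty .$$
Remark 8 of Dedecker and Prieur (2005) requires $\sum\delta_k<\infty$ for the same conclusion.

### 4.2. Example 2: Markov kernels which do not contract

Let $P$ be a Markov kernel on $\mathcal X$ with invariant probability $\mu$. Denote by $\mathbb E_x$ the expectation for the chain started at $x$, and put
$$w(k)=\sup\{|P^kf(x)-\mu(f)|:\ x\in\mathcal X,\ f\text{ 1-Lipschitz}\}.$$
This sequence is nonincreasing. The following condition allows nearby trajectories to separate at a polynomial speed.

**S** There are $C,r\ge0$ and $0<\gamma\le1$ such that, for all $m$, $L$, $f\in\Lambda_L$ and $x,y$,
$$|\mathbb E_xf(X_1,\dots,X_m)-\mathbb E_yf(X_1,\dots,X_m)|\le Cm^rd(x,y)^\gamma\sum_{k=1}^mL_k .$$

**Theorem 2.** *The stationary chain has Gaussian concentration in each of the following cases.*

1. *Condition S holds, and $w(k)=O(k^{-p})$ with $p\gamma>2r+1$.*
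2. *$P$ maps 1-Lipschitz functions to 1-Lipschitz functions, and $\sum\sqrt{w(k)/k}<\infty$.*

*Proof.* Assume S, and let $f\in\Lambda_L$ depend on the coordinates in $(g,m]$. Its conditional expectation given $X_g=x$ is a $\gamma$-Hölder function $F(x)$, with constant at most $Cm^r\sum L_k$. By Kantorovich duality and Jensen's inequality,
$$|P^gF-\mu(F)|\le Cm^rw(g)^\gamma\sum_kL_k.$$
In view of (3.1), the first assumption of Corollary 2 holds with $\delta_{m,k}=\Delta\mathbb 1_{k\le g}+Cm^rw(g)^\gamma$, for any choice of $g=g(m)$. Then
$$\sum_k\delta_{m,k}\le\Delta g+Cm^{r+1}w(g)^\gamma .$$
In case 1, take $g=\lceil m^b\rceil$, with $b<1/2$ so close to $1/2$ that $r+1-bp\gamma<1/2$.

In case 2, integrating the last variable of $f$ replaces $L_{m-1}$ by $L_{m-1}+L_m$. By induction S holds with $r=0$ and $\gamma=1$, and Lemma 1 concludes. □

*Application: random walks on compact groups.* Let $G$ be a compact connected semisimple Lie group with a bi-invariant Riemannian distance. Let $\nu$ be a probability whose convolution powers converge weakly to the Haar measure. Borda (2021) proved that $w(k)$ then decays at a stretched exponential rate. By item 2, the stationary walk with step law $\nu$ has Gaussian concentration. The law $\nu$ may have finite support, and no spectral gap is assumed.

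## 5. Optimality of the conditions

The first result is the analogue, for the cost $c_\infty$, of the optimality statement of Peligrad and Utev (2005).

**Proposition 1.** *Let $u$ be nondecreasing and concave on $[0,\infty)$, with $u(0)=0$ and $\sum m^{-3/2}u(m)=\infty$. There is a bounded real stationary sequence such that $c_\infty(m)\le u(m)$ for all $m$, and $n^{-1}\operatorname{Var}(X_1+\dots+X_n)\to\infty$.*

**Proposition 2.** *For every $0<p<1$ there is a stationary Markov chain on a compact metric space with the following properties. Its kernel preserves 1-Lipschitz functions, $\varphi_\infty(k)\le w(k)=O(k^{-p})$, and $n^{-1}\operatorname{Var}f(X_1,\dots,X_n)$ is unbounded as $n$ and the 1-Lipschitz function $f$ vary.*

*Remark 3.* The exponent $q/2$ is already needed for partial sums. Let $p<p'<q/2$. Take a stationary aperiodic renewal process whose intervals exceed $k$ with probability of order $k^{-p'-1}$, and let $X_i$ be equal to an independent fair sign on each interval. The coupling of renewal processes (Lindvall (1979)) gives $\tau_\infty(k)=O(k^{-p})$. There is no renewal in $[1,n]$ with probability of order $n^{-p'}$, so that $\mathbb E|X_1+\dots+X_n|^q\ge n^{q-p'}/C$.

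*Proof of Proposition 1.* Replacing $u(t)$ by $\min(u(t),\sqrt t)$, we may assume that $u(t)/t\to0$. The piecewise linear interpolation of $u$ at $0,1,2,4,\dots$ is at most $u$, and it can be written $\sum_{j\ge0}a_j\min(t,2^j)$ with $a_j\ge0$ and $\sum a_j=u(1)$. Since $\sum_i2^{-i/2}u(2^i)=\infty$ and $\sum_i2^{-i/2}\min(2^i,2^j)\le C2^{j/2}$, we have $\sum a_j2^{j/2}=\infty$.

Let $(\xi_i)$ be independent standard Gaussian variables, and
$$X_t=\sum_{j\ge0}a_j\mathbb 1\{\xi_t+\xi_{t-1}+\dots+\xi_{t-2^j+1}>0\}.$$
Replacing $(\xi_i)_{i\le0}$ by an independent copy changes the $j$-th term only for $t<2^j$. Hence $c_\infty(m)\le\sum a_j\min(m,2^j)\le u(m)$. On the other hand,
$$\frac1n\operatorname{Cov}\Big(\sum_{t=1}^nX_t,\sum_{t=1}^n\xi_t\Big)=\frac1{n\sqrt{2\pi}}\sum_{t=1}^n\sum_ja_j2^{-j/2}\min(t,2^j)\longrightarrow\infty .$$
The Cauchy–Schwarz inequality concludes. □

*Proof of Proposition 2.* We use the polynomials of BCH codes. For $i\ge1$, let $\omega_i$ generate the multiplicative group of the field with $4^{i+1}$ elements. Let $Q_j\in\mathbb F_2[z]$ be the product of the minimal polynomials of the $\omega_i^l$, for $i\le j$ and $1\le l\le2^i$. Then $Q_j$ divides $Q_{j+1}$, $Q_j(0)=1$ and $\deg Q_j\le Cj2^j$. Since $\omega_j$ has order at least $2\cdot4^j$, a Vandermonde determinant shows that
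$$\text{a nonzero multiple of }Q_j\text{ of degree}<2\cdot4^j\text{ has more than }2^j\text{ terms.}\tag{5.1}$$

Let $G$ be the projective limit of the rings $\mathbb F_2[z]/(Q_j)$, and $\mathcal X=\mathbb F_2\times G$. Fix $p<a<1$. Two distinct points are at distance 1 if their first coordinates differ. Otherwise their distance is $2^{-aj}$, where $j$ is the first index such that the second coordinates differ modulo $Q_j$. With independent fair bits $\varepsilon_t$, define
$$X_t=(\varepsilon_t,S_t),\qquad S_t=zS_{t-1}+\varepsilon_t .$$
Multiplication by $z$ is an isometric automorphism of the group $G$. Therefore the Haar measure of $\mathcal X$ is invariant, and the kernel preserves 1-Lipschitz functions. As in the proof of Theorem 2, $\varphi_\infty(k)\le w(k)$. If $k>\deg Q_j$, the pair $(\varepsilon_k,S_k\bmod Q_j)$ is uniformly distributed whatever the starting point, so that $w(k)\le2^{-aj}$. Thus $w(k)=O(k^{-p})$.

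Let $m=\lceil2^{(1+a)j}\rceil\le4^j$. Consider two possible trajectories on $[1,2m]$ with $\varepsilon_{m+1}\ne\varepsilon'_{m+1}$. We claim that $\sum_td(X_t,X_t')\ge2^j$.

If $S_t\not\equiv S'_t$ modulo $Q_j$ throughout $[1,m]$, or throughout $[m+1,2m]$, the sum is at least $m2^{-aj}\ge2^j$. Otherwise the congruence holds at two times $s\le m<t$. Then $\sum_{s<i\le t}(\varepsilon_i-\varepsilon_i')z^{t-i}$ is a nonzero multiple of $Q_j$, and (5.1) proves the claim.

Consequently $2^j\mathbb 1\{\varepsilon_{m+1}=1\}$ is a 1-Lipschitz function of the trajectory. Its variance is $4^{j-1}$, and $4^{j-1}/(2m)\to\infty$. □

## 6. Partially hyperbolic systems

Let $M$ be a compact Riemannian manifold without boundary. Let $T$ be a $C^2$ diffeomorphism of $M$ preserving a probability $\mu$ with positive continuous density. Write $\|f\|_{\rm Lip}$ for the sum of the uniform norm and the Lipschitz constant. We make two assumptions.

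**D1** There is a continuous invariant splitting $E^u\oplus E^{cs}$ of the tangent bundle, with $E^u\ne0$, and there are $\rho<1$ and $r\ge0$ such that
$$\|DT^{-k}|_{E^u}\|\le C\rho^k,\qquad\|DT^k|_{E^{cs}}\|\le Ck^r\qquad(k\ge1).$$

**D2** For every $p$, $\ |\operatorname{Cov}_\mu(f,g\circ T^k)|\le C_pk^{-p}\|f\|_{\rm Lip}\|g\|_{\rm Lip}$.

**Theorem 3.** *Under D1 and D2, the sequence $(T^i)$ on $(M,\mu)$ has Gaussian concentration.*

*Application: automorphisms.* An ergodic automorphism of a torus or of a compact nilmanifold satisfies D1, by the Jordan form of its derivative. It mixes exponentially fast on Hölder functions (Lind (1982), Gorodnik and Spatzier (2014)). Since (1.1) implies ergodicity, *such an automorphism has Gaussian concentration for the Haar measure if and only if it is ergodic*.

*Application: Anosov flows.* The time-one map of an Anosov flow satisfies D1 with $r=0$. Exponential mixing holds for $C^4$ contact Anosov flows on connected manifolds, in particular for geodesic flows of smooth closed negatively curved manifolds (Liverani (2004)). It also holds for topologically mixing volume-preserving $C^\infty$ Anosov flows in dimension three (Tsujii and Zhang (2023)). Theorem 3 applies to all these time-one maps.

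To prove Theorem 3, we perturb $T$ at random along its unstable leaves, apply Theorem 2 to the resulting Markov chain, and recover a true orbit from a trajectory of the chain.

We use the following classical consequences of D1 (see Pesin and Sinai (1982) and Bonatti *et al.* (2005, Chapter 11 and Appendix B)). The bundle $E^u$ is Hölder continuous. It is tangent to an invariant foliation whose leaves are $C^2$, with bounded curvature. If $J^u=|\det DT|_{E^u}|$, the conditional measure of $\mu$ on a local leaf through $x$ has a density, with respect to the leaf volume, proportional to
$$z\longmapsto J(x,z)=\prod_{i\ge1}\frac{J^u(T^{-i}x)}{J^u(T^{-i}z)} .$$

Denote by $d_u$ the distance along the leaves, and by $B^u(x,t)$ the corresponding balls. After a change of Riemannian metric and of $\rho$, the map $T^{-1}$ contracts $d_u$ by the factor $\rho$. Let $A\ge2$ be a Lipschitz constant for $T$ and $T^{-1}$. Choose $b\le1$ so small that $d_u\le2d$ whenever $d_u\le2Ab$. By induction on $k$, if $d_u(z,z')\le2b$ and $d(T^iz,T^iz')\le b$ for $0\le i\le k$, then
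$$d_u(T^kz,T^kz')\le2d(T^kz,T^kz').\tag{6.1}$$
Below, the constants $C$, $s$ and $\gamma\in(0,1]$ depend only on the system, and may change from line to line.

### 6.1. Matching nearby leaves

We do not assume that $E^{cs}$ is integrable. A holonomy valid for a finite time suffices, as in Dolgopyat *et al.* (2024).

**Lemma 2.** *Let $\ell\ge1$. If $\ell^{2r+1}d(z,y)$ is small enough, there is a point $v$ on the leaf of $y$ such that*
$$d_u(v,y)+\max_{0\le i\le\ell}d(T^iv,T^iz)\le C\ell^rd(z,y).$$

*Proof.* By uniform transversality, a point $\exp_z(e)$ close to $z$ can be moved along its leaf to a point of $\exp_z(E_z^{cs})$, over a length at most $C\operatorname{dist}(e,E_z^{cs})$. Let $v_0$ be obtained in this way from $y$. Let $v_{i+1}$ be obtained from $Tv_i$, at the base point $T^{i+1}z$. Write $v_i=\exp_{T^iz}(e_i)$, so that $|e_0|\le Cd(z,y)$. As $T$ is $C^2$ and $E^{cs}$ is invariant,
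$$d_u(v_{i+1},Tv_i)\le C|e_i|^2,\qquad e_{i+1}=DT\,e_i+\zeta_i,\quad\zeta_i\in E^{cs},\quad|\zeta_i|\le C|e_i|^2 .$$
By D1, $|e_i|\le C\ell^r(|e_0|+\ell\max_{i'<i}|e_{i'}|^2)$ for $i\le\ell$. If $\ell^{2r+1}|e_0|$ is small, induction gives $|e_i|\le2C\ell^r|e_0|$, and the construction can be continued up to time $\ell$. Take $v=T^{-\ell}v_\ell$. Backward contraction gives $d_u(T^iv,v_i)\le C\max_{i'}|e_{i'}|^2$, and the lemma follows. □

**Lemma 3.** *There are $C,s,\gamma$ with the following property. Let $m\ge1$ and $\eta=Cm^sd(x,y)^\gamma\le1$. There is an injective $C^1$ map $h$ from $B^u(x,b)$ to the leaf of $y$, with $d_u(h(x),y)\le\eta$, such that for $0\le k\le m$ the map $h_k=T^khT^{-k}$ moves points by at most $\eta$ and has Jacobian in $[1-\eta,1+\eta]$.*

*Proof.* We may assume that $\epsilon=d(x,y)>0$. Let $j$ be the largest integer with $A^j\epsilon\le\rho^j$. Then $j=O(\log(1/\epsilon))$ and $\rho^j\le C\epsilon^\gamma$. For $z\in B^u(x,b)$ we have $d(T^{-j}z,T^{-j}y)\le2\rho^j$. Put $\theta=C(m+j)^r\rho^j$. For suitable constants in the statement, the condition $\eta\le1$ ensures all the smallness required below.

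Call $v$ a *companion* of $z$ if
$$d_u(T^{-j}v,T^{-j}y)\le b\qquad\text{and}\qquad d(T^iv,T^iz)<\theta\quad\text{for }-j\le i\le m .$$
Companions exist by Lemma 2. By (6.1), two companions of $z$ satisfy $d_u(T^mv,T^mv')\le4\theta$.

Define $h(z)$ by requiring that $T^mh(z)$ be the point of the disc $B^u(T^mv,b)$ nearest to $T^mz$. This point is unique because the curvature is bounded. It is within leaf distance $4\theta$ of $T^mv$, and hence does not depend on the choice of $v$. Backward contraction gives
$$d(T^ih(z),T^iz)\le5\theta\qquad(-j\le i\le m).\tag{6.2}$$
Applying (6.1) to $y$ and a companion of $x$ between the times $-j$ and $0$, we get $d_u(h(x),y)\le C\theta$.

A companion of $z$ is a companion of all points close enough to $z$. Thus $h_m$ is locally the nearest-point projection onto a fixed $C^2$ disc, and $h$ is $C^1$. Since $E^u$ is Hölder, the derivative of $h_m$ is within $C\theta^\gamma$ of an isometry. By the chain rule,
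$$\operatorname{Jac}h_k(T^kz)=\operatorname{Jac}h_m(T^mz)\prod_{k\le i<m}\frac{J^u(T^iz)}{J^u(T^ih(z))}=1+O(m\theta^\gamma).$$

Finally, if $h(z)=h(z')$, then $d_u(T^mz,T^mz')\le20\theta$ by (6.1) and (6.2). On a leaf ball of this radius the projection is injective, so $z=z'$. The logarithmic factor $j$ is absorbed by decreasing $\gamma$. □

### 6.2. A reversible kernel along the leaves

Let $a=b/100$. An *$\eta$-matching from $x$ to $y$* is an injective $C^1$ map $h$ from $B^u(x,4a)$ to the leaf of $y$ which moves points by at most $\eta$, has Jacobian in $[1-\eta,1+\eta]$, and satisfies $d_u(h(x),y)\le\eta$.

**Lemma 4.** *There is a Markov kernel $R$, self-adjoint on $\mathbb L^2(\mu)$, such that $R(x,\cdot)$ is carried by $B^u(x,4a)$ and, for every $\eta$-matching $h$ from $x$ to $y$,*
$$\|h_*R(x,\cdot)-R(y,\cdot)\|_{\rm TV}\le C\eta^\gamma .\tag{6.3}$$

*Proof.* Let $\mathcal N=\{(x,z):d_u(x,z)\le b\}$, with the distance of $M\times M$. Consider a Hölder function $k\ge0$ on $\mathcal N$ which vanishes when $d(x,z)\ge a$, and extend it by zero. Let $Z(x)$ be the integral of $k(x,\cdot)$ for the leaf volume.

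Let $h$ be an $\eta$-matching from $x$ to $y$, where we may assume $\eta\le a$. The set $h(B^u(x,2a))$ is connected, contains $h(x)$, and lies within distance $5a$ of $y$. So it is contained in $B^u(y,b)$. It follows that
$$|k(x,z)-k(y,h(z))\operatorname{Jac}h(z)|\le C\eta^\gamma\qquad\text{on }B^u(x,2a).$$
Integrating, we get $Z(x)\le Z(y)+C\eta^\gamma$. By Lemma 3 and symmetry, $Z$ is Hölder on $M$. If $Z\equiv1$, the same estimate gives (6.3) for the kernel with density $k$, and it uses $h$ only on $B^u(x,2a)$.

The function $J$ is Hölder on $\mathcal N$. Indeed, between two pairs at distance $t$, the $i$-th term of $\log J$ varies by at most $C\min(\rho^i,A^it)^\gamma$. Define on $\mathcal N$
$$k_1(x,z)=\frac{(a-d(x,z))_+}{Z_1(x)},\qquad k_2(z,y)=\frac{k_1(y,z)J(z,y)}{Z_2(z)},$$
where $Z_1$ and $Z_2$ are the normalizing integrals. They are bounded below, and Hölder by the above. Let $R$ consist of a step of $k_1$ followed by a step of $k_2$. Applying the previous paragraph to each step gives (6.3).

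On the leaf of a point $x_0$, the measure $J(x_0,x)\,dx\,R(x,dy)$ has density
$$J(x_0,x)J(x_0,y)\int\frac{k_1(x,z)k_1(y,z)}{J(x_0,z)Z_2(z)}\,dz ,$$
which is symmetric in $x$ and $y$. Disintegrating $\mu$ along local leaves, we see that $R$ is self-adjoint. □

Fix the exponent $\gamma_0$ for which (6.3) holds, and put
$$|\chi|_u=\sup\frac{|\chi(x)-\chi(y)|}{d_u(x,y)^{\gamma_0}},$$
the supremum being over distinct points of a common leaf. Then
$$\|R\chi-\chi\|_\infty\le|\chi|_u,\qquad|R\chi|_u\le C_0|\chi|_u .\tag{6.4}$$
The first bound holds because $R$ moves points by at most $4a$ along the leaves. The same fact gives the second bound for pairs with $d_u(x,y)\ge a$. For the other pairs, apply (6.3) with $h$ the identity to the function $\chi-\chi(x)$.

### 6.3. Proof of Theorem 3

Choose $N$ with $\rho^N\le1/2$ and $C_0\rho^{N\gamma_0}\le1/2$. Put $S=T^N$, and let $(Y_k)$ be the Markov chain with kernel $P(x,\cdot)=R(Sx,\cdot)$. It preserves $\mu$, and
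$$d_u(Y_{k+1},SY_k)\le4a.\tag{6.5}$$

*Step 1: stability.* We show that the chains $Y$ and $Y'$ started at $x$ and $y$ can be coupled so that
$$\mathbb E\,d(Y_k,Y'_k)\le Cm^sd(x,y)^\gamma\qquad(1\le k\le m).\tag{6.6}$$
Take $h$ and $\eta$ from Lemma 3 with the horizon $Nm$. If $\eta>1$ there is nothing to prove.

By (6.5), the set $S^{-k}B^u(SY_{k-1},4a)$ lies in $B^u(x,b)$, so $h_{Nk}$ is defined on $B^u(SY_{k-1},4a)$. The map $h_N$ is an $A^N\eta$-matching from $Sx$ to $Sy$. For $k\ge2$, if $Y'_{k-1}=h_{N(k-1)}(Y_{k-1})$, then $h_{Nk}$ is an $\eta$-matching from $SY_{k-1}$ to $SY'_{k-1}$. By (6.3), successive maximal couplings achieve $Y_k'=h_{Nk}(Y_k)$ for all $k\le m$, outside an event of probability at most $Cm\eta^\gamma$. This proves (6.6).

*Step 2: mixing.* We show that $w(k)=O(k^{-p})$ for every $p$. We use twice the following form of Margulis' thickening argument. Suppose that functions $F_k$ have $\gamma$-Hölder norm at most $Ck^s$, and that
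$$\Big|\int\chi F_k\,d\mu\Big|\le C_pk^{-p}\|\chi\|_{\rm Lip}\qquad\text{for all }\chi\text{ and }p.$$
Testing against a probability density carried by a ball of radius $t$, we get
$$\|F_k\|_\infty\le Ck^st^\gamma+C_pk^{-p}t^{-\dim M-1}.$$
Taking for $t$ a large negative power of $k$, we conclude that $\|F_k\|_\infty=O(k^{-p})$ for every $p$.

Let $\|f\|_{\rm Lip}\le1$ and $\mu(f)=0$. All the bounds below are uniform in $f$. By Lemmas 3 and 4, $R(f\circ T^k)$ has Hölder norm at most $Ck^s$, and $R\chi$ has Hölder norm at most $C\|\chi\|_{\rm Lip}$. Assumption D2 extends to Hölder functions by approximation. Since $\int\chi R(f\circ T^k)\,d\mu=\int(R\chi)\,f\circ T^k\,d\mu$, the thickening argument gives
$$\|R(f\circ T^k)\|_\infty=O(k^{-p})\qquad\text{for every }p.\tag{6.7}$$

The adjoint of $P$ is $P^*\chi=R(\chi\circ S^{-1})$. Put $\chi_k=P^{*k}\chi$. By (6.4) and the choice of $N$,
$$|\chi_k|_u\le2^{-k}|\chi|_u,\qquad\|\chi_{k+1}-\chi_k\circ S^{-1}\|_\infty\le2^{-k}|\chi|_u .$$
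Hence $\chi_{k+l}$ is within $3\cdot2^{-k}|\chi|_u$ of $(R\chi_k)\circ S^{-l}$ in the uniform norm. Therefore
$$\Big|\int\chi P^{k+l}f\,d\mu\Big|\le3\cdot2^{-k}|\chi|_u+\|\chi\|_\infty\|R(f\circ S^l)\|_\infty .$$
Take $k=\lfloor n/2\rfloor$ and $l=n-k$, and use (6.7). By (6.6), $P^nf$ has Hölder norm at most $Cn^s$. The thickening argument now gives $\|P^nf\|_\infty=O(n^{-p})$ for every $p$.

By Jensen's inequality, Steps 1 and 2 remain valid for the distance $d^\alpha$, for any $0<\alpha\le1$. By item 1 of Theorem 2, the stationary chain $(Y_k)$ has Gaussian concentration on $(M,d^\alpha)$.

*Step 3: return to the orbit.* To a sequence $(y_1,\dots,y_n)$ satisfying (6.5), associate the orbit $x_k=S^{k-n}y_n$. For the stationary chain, $Y_n$ has law $\mu$, so this orbit has the law of $(S,S^2,\dots,S^n)$ under $\mu$. By (6.5), $d(x_k,S^{-j}y_{k+j})\le4a2^{-j}$.

Take a second sequence $(y'_i)$, and put $D=d(x_k,x_k')$ and $e_i=d(y_i,y'_i)$. Then
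$$D\le A^{Nj}e_{k+j}+8a2^{-j}\qquad(0\le j\le n-k),$$
and the last term may be omitted for $j=n-k$. Let $j$ be the first integer with $16a2^{-j}\le D$, or $n-k$ if this is smaller. We then have both $D\le2A^{Nj}e_{k+j}$ and $D\le C2^{-j}$. Choose $\alpha$ with $(2A^N)^\alpha\le3/2$. Interpolating between the two bounds, we obtain
$$d(x_k,x'_k)\le C\sum_{j=0}^{n-k}(3/4)^j\,d(y_{k+j},y'_{k+j})^\alpha .$$

If $f\in\Lambda_L$, it follows that $f(x_1,\dots,x_n)$ is a Lipschitz function of $(y_1,\dots,y_n)$ for the distance $d^\alpha$, with constants $L_i'=C\sum_{k\le i}(3/4)^{i-k}L_k$. Since $|L'|\le C|L|$, the map $S$ has Gaussian concentration.

Finally, for $0\le i<N$, $T^{Nk+i}$ is an $A^N$-Lipschitz function of $S^k$. Grouping the variables $N$ by $N$ multiplies $|L|$ by at most $A^N\sqrt N$. Hence (1.1) holds for $T$. □

### 6.4. Entropy and distance to the Haar measure

We end with a consequence which uses (1.1) for functions that are not Birkhoff sums. For invariant probabilities $\nu$ and $\mu$, let $\bar d(\nu,\mu)$ be the infimum of $\int d(x,y)\,\pi(dx,dy)$ over their $T\times T$-invariant couplings $\pi$. Write $h(\nu)$ for the entropy of $\nu$.

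**Corollary 3.** *Let $T$ be an ergodic automorphism of a torus, $\mu$ the Haar measure, and $\sigma$ the constant in (1.1) for the flat distance. For every invariant probability $\nu$,*
$$\bar d(\nu,\mu)\le\sigma\sqrt{2(h(\mu)-h(\nu))}.$$

For subshifts of finite type and Lipschitz test functions, a bound of this form is due to Kadyrov (2015).

*Proof.* Let $B_n(\epsilon)=\{z:d(T^kz,0)<\epsilon,\ 1\le k\le n\}$. Let $\nu_n$ be the convolution of $\nu$ with the uniform law on $B_n(\epsilon)$. Its density at $x$ is $\nu(x+B_n(\epsilon))/\mu(B_n(\epsilon))$. So its relative entropy $H_n$ with respect to $\mu$ satisfies
$$H_n\le\int\log\nu(x+B_n(2\epsilon))\,\nu(dx)-\log\mu(B_n(\epsilon)).$$
By Brin and Katok (1983), for any invariant probability $\nu$, the lower and upper limits in $n$ of $-n^{-1}\log\nu(x+B_n(\epsilon))$ increase, as $\epsilon\downarrow0$, to the same function of $x$, whose integral is $h(\nu)$. Applying this to $\nu$ and to $\mu$, and using Fatou's lemma, we get
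$$\limsup_{\epsilon\to0}\ \limsup_{n\to\infty}H_n/n\le h(\mu)-h(\nu).$$

Let $F$ be 1-Lipschitz for the distance $d_n(x,y)=\sum_{k=1}^nd(T^kx,T^ky)$. The entropy inequality and (1.1) give $\lambda(\nu_n(F)-\mu(F))\le H_n+\lambda^2\sigma^2n/2$ for all $\lambda>0$. Hence
$$\nu(F)-\mu(F)\le n\epsilon+\sigma\sqrt{2nH_n}.$$
By Kantorovich duality, $\nu$ and $\mu$ have a coupling whose $d_n$-cost is at most this bound. Average its images under $(T\times T)^k$, $1\le k\le n$. As $n\to\infty$, every weak limit point is an invariant coupling. Letting $\epsilon\to0$ concludes. □
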